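\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hm}{h_{\max}}
\newcommand{\ninf}[1]{\left\|#1\right\|_\infty}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\spn}{sp}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the Optimal Speed of Reward Balancing under Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reward-balancing methods transform the reward of a finite discounted Markov decision process until greedy policies are optimal. With an exact model one update suffices. With arbitrarily changing models the known guarantee has a time constant of order $H=1/(1-\gamma)$. We determine, up to absolute constants, the worst-case speed between these extremes. Suppose that each row of the model varies in a known set of squared Hellinger diameter at most $D$. We construct a feedback law that keeps a nonpositive reward nonpositive and normalizes it with time constant $O(1+HD)$ along every model sequence. Conversely, if $\gamma\ge1/2$ and $HD\ge2$, then for every pair of disturbance distributions at squared distance $D$ there is a system driven by them on which every causal law has time constant $\Omega(HD)$. For interval and total-variation uncertainty, $HD$ can be replaced by the largest expected squared diameter accumulated along a discounted trajectory. This refinement is sharp for total-variation balls around every model with a known absorbing state. Finally, when the updates use the true model, any approximate model with row-wise squared Hellinger error at most $D$ yields the true optimal value, to relative accuracy $\varepsilon$, after $O((1+HD)\log(1/\varepsilon)+\log H)$ multiplications by the true transition matrix. No smallness condition on $D$ is needed. All bounds count reward updates, not the arithmetic spent in choosing the inputs.
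\end{abstract}
\maketitle

\section{Introduction}
\noindent Potential-based transformations change the reward of a Markov Decision Process (MDP) without changing its optimal policies~\cite{ng}. Mustafin et al.~\cite{mustafin} proposed to solve an MDP by iterating such transformations until the best action of every state has zero reward, a process called \emph{normalization}. Baroncini, Gharesifard and Notarstefano~\cite{bgn} recast this process as a control system, with the reward as state and the transformation as input, and allowed the transition model to change at every update. Their results cover two extreme situations. If the model is known, an ideal law normalizes in one step. If nothing is known, the full-output feedback normalizes at rate $\gamma$ along every model sequence, so its time constant is of order $H=1/(1-\gamma)$. They propose their framework as a tool for designing better laws. In applications the model is usually known approximately, which raises two questions. How fast can one normalize with partial knowledge, and which measure of the model error determines the speed?

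The closest earlier results concern a fixed true model together with an approximation of it. Planning with the approximation alone gives the right policies for all rewards only for special pairs of models, which are classified in~\cite{batra}. Operator splitting value iteration~\cite{osvi} removes the bias. In the present language, it computes the ideal input of the approximate model and updates the reward with the true one. Its guaranteed contraction factor is proportional to $H$ times the $\ell_1$ error, or to $H$ times the square root of a $\chi^2$ error. The bounds for the model-correction method of~\cite{moco} involve $H$ times the square root of a Kullback--Leibler error. In the worst case these guarantees therefore require errors of order $1/H$. Classical regular splittings~\cite[Section 6.3]{puterman} tolerate large errors, but they need an entrywise lower bound on the true model, and their guaranteed time constant is linear in the missing probability mass. Without side information, first-order methods cannot improve on value iteration in the worst case~\cite{goyal}.

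\subsubsection*{Statement of Contributions.}
We show that the model error enters the speed of normalization through its \emph{squared Hellinger distance}. Throughout, the MDP is finite, the initial reward is nonpositive, and each row of the model lies in a known compact set of squared Hellinger diameter at most $D$.

First, we construct a law that preserves nonpositivity and normalizes at rate $1-1/(4+72HD)$ along every model sequence (Theorem~\ref{th:general}). If the transition probabilities are known up to relative error $\beta$, the time constant is thus $O(1+H\beta^2)$, and it is bounded already for $\beta=H^{-1/2}$. For interval and total-variation uncertainty we replace $HD$ by an accumulated error $\Lambda\le HD$ (Theorem~\ref{th:ordered}).

Second, we prove converses that apply to all causal laws, whether or not they preserve signs. For $\gamma\ge1/2$ and $HD\ge2$, the time constant $HD$ is necessary for \emph{every} family of disturbance distributions of squared diameter $D$, on a suitable system driven by that family (Theorem~\ref{th:universal}). For total-variation balls around \emph{every} model with a known absorbing state, the optimal cumulative error relative to the initial one is $\Theta(1+\Lambda)$ for the worst initial reward (Theorem~\ref{th:instance}).

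Third, when the updates use a fixed true model, we show that optimistic planning in the uncertainty set converges to the true optimal value with time constant $O(1+\Lambda)$ (Theorem~\ref{th:true}). With exact updates, the time constant $O(1+HD)$ can be achieved without knowing the error level (Corollary~\ref{cor:adaptive}). Compared with the guarantees of~\cite{osvi,moco}, this removes the smallness condition and squares the error.

The constructions rest on one device. Each input removes a thin slice from the top of a cost-to-go function, and the slice has a quadratic profile. Its curvature gains a variance term, which absorbs the first-order effect of the model error. Several ingredients are known. Variance-sensitive Hellinger inequalities underlie the statistical bounds of~\cite{kwang,zwang}. Convex transformations of values are used in~\cite[Section 4]{asadi} to gain slack against relative errors. We also use robust and optimistic dynamic programming~\cite{givan,iyengar,nilim,jaksch}.

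\subsubsection*{Organization.}
Section~\ref{sec:prelim} fixes the notation and proves a change-of-measure inequality. Section~\ref{sec:framework} recalls reward balancing. Section~\ref{sec:laws} constructs the normalizing laws, and Section~\ref{sec:limits} proves the converses. Section~\ref{sec:true} treats a fixed true model and closes with an example.

\section{Mathematical Notation and Preliminaries}\label{sec:prelim}
Components of a vector and rows of a matrix carry upper indices. Inequalities between vectors are componentwise, and scalar functions act on vectors componentwise. A scalar added to or compared with a vector stands for the constant vector. We write $s_+=\max\{s,0\}$ and $\spn(x)=\max_i x^i-\min_i x^i$.

Probability vectors are rows, so $px$ is the mean of $x$ under $p$. The standard deviation is denoted by $\sd_p(x)$. The Hellinger distance $d$ is defined by
\[
d(p,q)^2=\sum_k\bigl(\sqrt{p_k}-\sqrt{q_k}\bigr)^2 .
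\]
It is a metric, it satisfies $d(p,q)^2\le\|p-q\|_1\le2$, and it does not increase when both distributions are pushed forward by the same map.

The following lemma splits a vector into pieces and lets each piece be averaged under a different distribution. Its first step is a standard estimate (see, e.g.,~\cite{kwang}).

\begin{lemma}[\textbf{Change of measure}]\label{lem:change}
Let $\Ps$ be a set of probability vectors with $d(p,q)^2\le D$ for all $p,q\in\Ps$. Let $g_0,g_1,\ldots$ be nonnegative functions on $[0,1]$ whose Lipschitz constants sum to at most $L$, and suppose that $\sum_k g_k(s)=c+s$ for all $s\in[0,1]$. Then, for all $z\in[0,1]^n$ and all $q,p_0,p_1,\ldots\in\Ps$,
\[
\sum_k p_k\,g_k(z)\le c+\sqrt{qz^2}+(2L^2+L)D .
\]
In particular, $pz\le\sqrt{qz^2}+3D$ for all $p,q\in\Ps$.
\end{lemma}
\begin{proof}
Write $p-q=2\sqrt q\,(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ entrywise, and apply both sides to the centered vector $x-qx$. The Cauchy--Schwarz inequality gives
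\[
px-qx\le 2\sqrt D\,\sd_q(x)+D\spn(x),\qquad p,q\in\Ps .
\]
If $g_k$ is $L_k$-Lipschitz, then $\sd_q(g_k(z))\le L_k\sd_q(z)$ and $\spn(g_k(z))\le L_k$. Summing over $k$ yields
\begin{align*}
\sum_k p_k\,g_k(z)&\le c+qz+2L\sqrt D\,\sd_q(z)+LD\\
&\le c+qz+\tfrac12\sd_q(z)^2+(2L^2+L)D .
\end{align*}
Finally, since $z\in[0,1]^n$,
\[
\sd_q(z)^2=\bigl(\sqrt{qz^2}-qz\bigr)\bigl(\sqrt{qz^2}+qz\bigr)\le2\bigl(\sqrt{qz^2}-qz\bigr).
\]
The last claim is the case of the single function $g_0(s)=s$.
\end{proof}

\section{Reinforcement Learning Framework}\label{sec:framework}
We use the vector representation of~\cite{bgn}. There are $n$ states and $m$ actions, and $\U_i\ne\emptyset$ is the set of actions of state $i$. A model is a row-stochastic matrix $F\in\R^{m\times n}$, and a reward is a vector $R\in\R^m$. The discount factor $\gamma\in(0,1)$ is fixed, and $H=1/(1-\gamma)$. The matrix $S$ is defined by $(S\Delta)^j=\Delta^i$ for $j\in\U_i$, and
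\[
B_F\coloneqq\gamma F-S .
\]
A policy $\pi$ selects one action in each state. Its value $V_{F,\pi}(R)\in\R^n$ is linear and nondecreasing in $R$. The optimal value $V_F(R)=\max_\pi V_{F,\pi}(R)$ is therefore nondecreasing, subadditive and positively homogeneous, and $V_F(R+c)=V_F(R)+cH$ for scalars $c$. We use the following standard facts~\cite{puterman,mustafin,bgn}.
\begin{enumerate}[label=(V\arabic*)]
\item\label{V1} $V_F(R+B_F\Delta)=V_F(R)-\Delta$, and the same identity holds for each policy.
\item\label{V2} $R+B_FV_F(R)\le0$.
\item\label{V3} If every state has an action $j$ with $(R+B_FW)^j\ge0$, then $V_F(R)\ge W$.
\end{enumerate}
The output map is $\hm^i(R)=\max_{j\in\U_i}R^j$. A reward is \emph{normal} if $\hm(R)=0$. For any model $F$ this is equivalent to $V_F(R)=0$, and greedy policies are then optimal. For $R\le0$, the Bellman equation gives
\begin{equation}\label{eq:output}
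\ninf{\hm(R)}\le\ninf{V_F(R)}\le H\ninf{\hm(R)} .
\end{equation}

\section{Reward Balancing with Changing Models}\label{sec:laws}
In this section, we state the problem, identify a family of admissible inputs, and use it to build two normalizing laws.

\subsection{Problem Statement}
An \emph{uncertainty set} is a product $\Fs=\prod_j\Fs_j$, where $\Fs_j$ is a nonempty compact set of probability vectors containing the possible values of the $j$-th row. Following~\cite{bgn}, we consider the system
\begin{equation}\label{eq:system}
R_{t+1}=R_t+B_{F_t}\Delta_t,\qquad y_t=\hm(R_t),\qquad F_t\in\Fs,
\end{equation}
with $R_0\le0$. A \emph{causal law} chooses $\Delta_t$ as a function of $\Fs$, $R_0$ and $F_0,\ldots,F_{t-1}$. The model $F_t$ is arbitrary and may depend on $\Delta_t$. The law is \emph{admissible} if $\Delta_t\in\A(R_t)$ at all times, where
\[
\A(R)\coloneqq\{\Delta\le0:\ R+B_F\Delta\le0\ \text{ for all }F\in\Fs\}.
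\]
When $\Fs$ contains all models, this is the largest model-invariant admissible set of~\cite{bgn}. We measure progress by
\[
\err(R)\coloneqq\max_{F\in\Fs}\ninf{V_F(R)},
\]
which vanishes exactly at normal rewards. We also write $\sigma_j(x)=\max_{p\in\Fs_j}px$.

\begin{definition}[\textbf{Information horizon}]
Let $\mathbf D\in\R^m$ have components $\mathbf D^j=\max_{p,q\in\Fs_j}d(p,q)^2$. For $F\in\Fs$ set $\Lambda_F\coloneqq\ninf{V_F(\gamma\mathbf D)}$. The information horizon of $\Fs$ is $\Lambda\coloneqq\max_{F\in\Fs}\Lambda_F$.
\end{definition}
\noindent Thus $\Lambda$ is the largest value of $\E\sum_{t\ge0}\gamma^{t+1}\mathbf D^{j_t}$ over models, policies and initial states, where $j_t$ is the action taken at time $t$. In particular $\Lambda\le H\ninf{\mathbf D}$.

\begin{remark}
As in~\cite{bgn}, the normal reward reached under changing models depends on the model sequence. Sections~\ref{sec:laws} and~\ref{sec:limits} concern the speed at which it is reached. Convergence to the normal form of a given true model is the subject of Section~\ref{sec:true}.
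\end{remark}

\subsection{A Family of Admissible Inputs}
Admissibility is a condition on means under all $q\in\Fs_j$, whereas Lemma~\ref{lem:change} provides bounds in terms of root mean squares. Squaring the input bridges the two.

\begin{lemma}[\textbf{Quadratic slices}]\label{lem:slice}
Let $R\le0$, $\delta>0$ and $z\in[0,1]^n$. Suppose that, for every $i$ with $z^i>0$,
\begin{equation}\label{eq:slice}
z^i\le-R^j/\delta+\gamma\sqrt{qz^2},\qquad\forall j\in\U_i,\ \forall q\in\Fs_j .
\end{equation}
Then $-\delta z^2/2\in\A(R)$.
\end{lemma}
\begin{proof}
Fix $j\in\U_i$ and $q\in\Fs_j$, and put $b=\gamma\sqrt{qz^2}\in[0,1]$. If $z^i>b$, then
\[
\tfrac12\bigl((z^i)^2-b^2\bigr)\le z^i-b\le-R^j/\delta .
\]
If $z^i\le b$, the left-hand side is still at most $-R^j/\delta$, because $R^j\le0$. Since $b^2\le\gamma\,qz^2$, in both cases
\[
R^j-\gamma\delta\,qz^2/2+\delta(z^i)^2/2\le0 .
\]
This is the $j$-th constraint defining $\A(R)$, for the row $q$.
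\end{proof}

\subsection{Arbitrary Uncertainty Sets}
A changing model can respond differently to each input. The first law anticipates this. It decomposes a cost-to-go function into all the slices that will be removed from it, and evaluates each slice under its own worst model.

Let $D\ge\ninf{\mathbf D}$, and set
\[
\theta=\frac1{2+36HD},\qquad\lambda=1-\theta,\qquad\rho=1-\frac\theta2\ge\frac34 .
\]
For $s\in[0,1]$ define the top slice and the rescaled remainder by
\[
\psi(s)=\frac{(s-\lambda)_+^2}{2\theta},\qquad\kappa(s)=\frac{s-\psi(s)}{\rho}.
\]
Both functions are nondecreasing, and $\kappa$ maps $[0,1]$ onto itself. Let $\kappa^k$ denote the $k$-th iterate. From $s=\psi(s)+\rho\kappa(s)$ we get $s=\sum_{k\ge0}\rho^k\psi(\kappa^k(s))$. For $x\in[0,1]^n$ define
\[
\Phi_j(x)\coloneqq\sum_{k\ge0}\rho^k\,\sigma_j\bigl(\psi(\kappa^k(x))\bigr).
\]
This functional is nondecreasing, maps a constant vector to its value, and satisfies
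\begin{equation}\label{eq:phi}
\Phi_j(x)\ge\sigma_j(x),\qquad\Phi_j(x)=\sigma_j(\psi(x))+\rho\,\Phi_j(\kappa(x)).
\end{equation}

\begin{lemma}\label{lem:phi}
Let $x\in[0,1]^n$ and $z=(x-\lambda)_+/\theta$. For every action $j$ and every $q\in\Fs_j$,
\[
\Phi_j(x)\le\lambda+\theta\sqrt{qz^2}+36\,\theta D .
\]
\end{lemma}
\begin{proof}
By monotonicity we may replace $x$ by $\lambda+\theta z$. For $s\in[0,1]$ put
\[
g_k(s)=\theta^{-1}\rho^k\psi\bigl(\kappa^k(\lambda+\theta s)\bigr),
\]
so that $\sum_k g_k(s)=\lambda/\theta+s$. A direct computation gives $\kappa(1-\theta e)=1-\theta e^2/(2\rho)$ for $e\in[0,1]$. Hence
\[
g_k(s)=\tfrac12\rho^k(1-e_k)^2,\qquad e_0=1-s,\qquad e_{k+1}=\frac{e_k^2}{2\rho}.
\]
We have $e_0\le1$ and $e_k\le2/3$ for $k\ge1$. By the chain rule, $|g_k'(s)|\le e_0e_1\cdots e_{k-1}$. The Lipschitz constants therefore sum to at most $1+\sum_{k\ge1}(2/3)^{k-1}=4$. Apply Lemma~\ref{lem:change} with $L=4$ and with $p_k$ attaining $\sigma_j(g_k(z))$, and multiply by $\theta$.
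\end{proof}

For $R\le0$ and $M>0$ define the monotone map
\[
\Gamma_{R,M}(x)^i\coloneqq\min_{j\in\U_i}\bigl\{-R^j/M+\gamma\Phi_j(x)\bigr\},\qquad x\in[0,1]^n .
\]
Call $x\in[0,1]^n$ a \emph{certificate} for $(R,M)$ if $\Gamma_{R,M}(x)\le x$. In that case $\Gamma_{R,M}$ maps the box $[0,x]$ into itself. By the Knaster--Tarski theorem it has a least fixed point there, which does not depend on the choice of certificate.

\begin{definition}[\textbf{Layered law}]
Let $y_0\neq0$ and $M_t=\rho^tH\ninf{y_0}$. The layered law is $\Delta_t=-M_t\psi(x_t)$, where $x_t$ is the least fixed point of $\Gamma_{R_t,M_t}$. If $y_0=0$, it is $\Delta_t=0$.
\end{definition}

\begin{theorem}[\textbf{Normalization for arbitrary uncertainty sets}]\label{th:general}
Let $\Fs$ be any uncertainty set with $\ninf{\mathbf D}\le D$, and let $R_0\le0$. The layered law is well defined and admissible. Along every model sequence in $\Fs$,
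\[
\ninf{y_t}\le\err(R_t)\le H\ninf{y_0}\Bigl(1-\frac1{4+72HD}\Bigr)^t,
\]
and $R_t$ converges to a normal reward.
\end{theorem}
\begin{proof}
We may assume $y_0\ne0$. We show by induction that $R_t\le0$ and that $(R_t,M_t)$ has a certificate. At $t=0$ the all-ones vector is a certificate, since $\ninf{y_0}/M_0+\gamma=1$.

Assume the claim at time $t$, and drop the index $t$. Put $z=(x-\lambda)_+/\theta$ and $\delta=\theta M$, so that $\Delta=-\delta z^2/2$. If $z^i>0$, then for $j\in\U_i$ and $q\in\Fs_j$ the fixed-point equation and Lemma~\ref{lem:phi} give
\[
\lambda+\theta z^i=x^i\le-R^j/M+\gamma\lambda+\gamma\theta\sqrt{qz^2}+36\,\theta D .
\]
By the choice of $\theta$ we have $(1-\gamma)\lambda\ge36\,\theta D$. Dividing by $\theta$ yields~\eqref{eq:slice}, so $\Delta\in\A(R)$ by Lemma~\ref{lem:slice}.

Let $R'=R+B_F\Delta\le0$ be the next reward, with $F\in\Fs$ arbitrary. For each state $i$, let $j$ attain the minimum in $\Gamma_{R,M}(x)^i$. Then
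\[
-R'^j/M\le-R^j/M+\gamma\sigma_j(\psi(x))-\psi(x^i).
\]
Adding $\gamma\rho\,\Phi_j(\kappa(x))$ and using~\eqref{eq:phi}, we obtain
\[
-R'^j/M+\gamma\rho\,\Phi_j(\kappa(x))\le-R^j/M+\gamma\Phi_j(x)-\psi(x^i)=\rho\,\kappa(x^i).
\]
Hence $\kappa(x)$ is a certificate for $(R',\rho M)$, which completes the induction.

Since $\Phi_j\ge\sigma_j$, property~\ref{V3} with $W=-M_tx_t$ gives $0\ge V_F(R_t)\ge-M_t$ for every $F\in\Fs$. Together with~\eqref{eq:output}, this proves the bound. The inputs satisfy $\ninf{\Delta_t}\le M_t$, so $R_t$ converges, and its limit has zero output.
\end{proof}

\subsection{Interval and Total-Variation Uncertainty}
For the most common uncertainty sets, a single distribution is worst for all slices at once. This allows us to charge each action only for its own uncertainty.

\begin{definition}[\textbf{Ordered uncertainty sets}]
The set $\Fs$ is ordered if, for every $j$ and every $x\in\R^n$, some $p\in\Fs_j$ satisfies $p\,g(x)=\sigma_j(g(x))$ for all functions $g$ that are nondecreasing on the entries of $x$.
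\end{definition}
\noindent For an ordered set, $\sigma_j$ is additive on nondecreasing functions of a common vector, a property known as comonotone additivity~\cite{schmeidler}. Interval sets $\{p:\underline p\le p\le\overline p\}$ and total-variation balls $\{p:\frac12\|p-\hat p\|_1\le\mu\}$ are ordered. Indeed, moving mass greedily toward the largest entries of $x$ maximizes the probability of all upper level sets of $x$ simultaneously~\cite{givan,jaksch}.

\begin{definition}[\textbf{Slicing law}]\label{def:slicing}
Let $T=\lceil1+12\Lambda\rceil$ and $\err(R_0)>0$. At time $t=kT+\tau$, with $0\le\tau<T$, set
\[
M=2^{-k}\err(R_0),\qquad\delta=\frac{2M}{T+1},\qquad\lambda_\tau=\frac{T-1-\tau}2 .
\]
Let $x$ be the solution, for $R=R_t$, of
\begin{equation}\label{eq:robust}
x^i=\min_{j\in\U_i}\bigl\{-R^j/\delta+\gamma\bigl(\sigma_j(x)-3\mathbf D^j\bigr)\bigr\},\qquad i=1,\ldots,n .
\end{equation}
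The slicing law is $\Delta_t=-\frac\delta2(x-\lambda_\tau)_+^2$. If $\err(R_0)=0$, it is $\Delta_t=0$.
\end{definition}
\noindent Equation~\eqref{eq:robust} is an ordinary robust Bellman equation. Its right-hand side is a monotone $\gamma$-contraction, so the solution is unique and lies below every vector that the right-hand side does not increase.

\begin{theorem}[\textbf{Normalization within the information horizon}]\label{th:ordered}
Let $\Fs$ be ordered and $R_0\le0$. The slicing law is admissible, and along every model sequence in $\Fs$,
\[
\err(R_t)\le\tfrac32\,2^{-\lfloor t/T\rfloor}\err(R_0),\qquad T=\lceil1+12\Lambda\rceil .
\]
\end{theorem}
\begin{proof}
We first relate the solution $x$ of~\eqref{eq:robust} to the error of a reward $R\le0$:
\begin{equation}\label{eq:two}
\delta\max_i x^i\le\err(R)\le\delta\max_i x^i+3\delta\Lambda .
\end{equation}
For the left inequality, let each row of $F$ attain $\sigma_j(x)$. Then $-\delta x$ solves the Bellman equation of $F$ with reward $R+3\delta\gamma\mathbf D$, so $-\delta x\ge V_F(R)$. For the right inequality, \ref{V3} gives $V_F(R+3\delta\gamma\mathbf D)\ge-\delta x$ for every $F\in\Fs$. By subadditivity, $0\ge V_F(R)\ge-\delta x-3\delta\Lambda$.

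Consider a block of $T$ steps that starts from a nonpositive reward with error at most $M$. We claim that after $\tau\le T$ steps the reward is nonpositive and, with the value of $\delta$ of this block,
\begin{equation}\label{eq:top}
x\le(T+1-\tau)/2 .
\end{equation}
For $\tau=0$ this follows from~\eqref{eq:two}. Assume it for some $\tau<T$. Then $x\le\lambda_\tau+1$, so $z=(x-\lambda_\tau)_+$ lies in $[0,1]^n$. By Lemma~\ref{lem:change}, for every $q\in\Fs_j$,
\[
\sigma_j(x)-3\mathbf D^j\le\lambda_\tau+\sigma_j(z)-3\mathbf D^j\le\lambda_\tau+\sqrt{qz^2}.
\]
Since $\lambda_\tau\ge0$, equation~\eqref{eq:robust} now implies~\eqref{eq:slice}, and the input is admissible.

Put $x'=x-z^2/2$. Both $x'$ and $z^2/2$ are nondecreasing functions of $x$, because $z\le1$. Hence $\sigma_j(z^2/2)+\sigma_j(x')=\sigma_j(x)$. For any next reward $R'$ and a minimizing action $j$ in~\eqref{eq:robust},
\begin{align*}
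-R'^j/\delta+\gamma\bigl(\sigma_j(x')-3\mathbf D^j\bigr)
&\le-R^j/\delta-\tfrac12(z^i)^2+\gamma\bigl(\sigma_j(x)-3\mathbf D^j\bigr)\\
&=x'^i .
\end{align*}
The solution of~\eqref{eq:robust} for $R'$ is therefore at most $x'\le\lambda_\tau+\frac12=(T-\tau)/2$. This proves~\eqref{eq:top}.

By~\eqref{eq:two}, \eqref{eq:top} and $T+1\ge2+12\Lambda$, the error is at most $M+3\delta\Lambda\le3M/2$ throughout the block. At its end the error is at most $M(1+6\Lambda)/(T+1)\le M/2$. Induction over the blocks concludes the proof.
\end{proof}

\section{Limits on the Speed of Normalization}\label{sec:limits}
The results of this section apply to all causal laws. Inputs may have any sign and size, and the reward need not remain nonpositive.

\subsection{Every Family of Disturbances}
Let $\Omega$ be a finite set of disturbances. A \emph{system driven by} $\Omega$ assigns a next state $f(j,w)$ to each action $j$ and each $w\in\Omega$. A distribution $p$ on $\Omega$ then defines a model $F_p$, whose $j$-th row is the law of $f(j,w)$ under $p$.

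The following construction turns one Fourier coefficient of the reward into a scalar system with an uncertain input gain. The final estimate for such a system is classical~\cite{athans,ranade}.

\begin{theorem}[\textbf{Necessity of the Hellinger distance}]\label{th:universal}
Let $p,q$ be any distributions on $\Omega$, and let $D=d(p,q)^2$. Suppose that $\gamma\ge1/2$ and $HD\ge2$. There exist a system driven by $\Omega$, with one action per state, and a reward $R_0\le0$ with $y_0\ne0$, such that the following holds. If the models $F_t$ are independent and equal to $F_p$ or $F_q$ with probability $1/2$ each, then every causal law satisfies
\[
\bigl(\E\ninf{y_t}^2\bigr)^{1/2}\ge\frac14\exp\Bigl(-\frac{13\,t}{HD}\Bigr)\ninf{y_0},\qquad\forall t\in\N .
\]
\end{theorem}
\begin{proof}
Let $\nu=(p+q)/2$, and let $\xi=(p-q)/(p+q)\in[-1,1]$, with $\xi=0$ where $\nu$ vanishes. Then $p=\nu(1+\xi)$, $q=\nu(1-\xi)$ and $\E_\nu\xi=0$. Moreover,
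\[
\chi\coloneqq\E_\nu\xi^2=\frac12\sum_{w:\,\nu_w>0}\frac{(p_w-q_w)^2}{p_w+q_w}\ge\frac D2,
\]
because $(\sqrt{p_w}+\sqrt{q_w})^2\ge p_w+q_w$. Put $\alpha=(H\chi)^{-1/2}\le1$. Let $\iota$ be the imaginary unit, and for $\varphi:\Omega\to\R$ define
\[
a=1-\gamma\,\E_\nu e^{\iota\varphi},\qquad b=\gamma\,\E_\nu\bigl[\xi e^{\iota\varphi}\bigr].
\]
For $\varphi=\alpha\xi$ we use $|e^{\iota s}-1-\iota s|\le s^2/2$, and $\sin s\ge5s/6$ on $[0,1]$, to get
\[
|a|\le\frac1H+\frac{\alpha^2\chi}2=\frac3{2H},\qquad
|b|\ge\gamma\,\E_\nu[\xi\sin(\alpha\xi)]\ge\frac5{12}\sqrt{\frac\chi H}.
\]
Consequently,
\begin{equation}\label{eq:ratio}
|a|^2/|b|^2<26/(HD).
\end{equation}
By continuity, \eqref{eq:ratio} also holds for $\varphi(w)=2\pi k(w)/n$, with a sufficiently large $n\ge3$ and suitable integers $k(w)$. Fix this choice.

Take the states to be the integers modulo $n$, and let the disturbance $w$ move $i$ to $i+k(w)$. There is one action per state, so $y_t=R_t$. For $v\in\R^n$ put $\hat v=\frac1n\sum_i e^{-2\pi\iota i/n}v^i$. Then~\eqref{eq:system} gives
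\[
\hat R_{t+1}=\hat R_t-a\hat\Delta_t\pm b\hat\Delta_t,
\]
where the sign is fair and independent of $R_t$ and $\Delta_t$. Averaging over the sign and applying the Cauchy--Schwarz inequality,
\[
\E\bigl[|\hat R_{t+1}|^2\,\big|\,R_t,\Delta_t\bigr]
=|\hat R_t-a\hat\Delta_t|^2+|b\hat\Delta_t|^2
\ge\frac{|\hat R_t|^2}{1+|a|^2/|b|^2}.
\]
By~\eqref{eq:ratio}, $\E|\hat R_t|^2\ge e^{-26t/(HD)}|\hat R_0|^2$. Choose $R_0^i=-1-\cos(2\pi i/n)$, for which $|\hat R_0|=1/2$ and $\ninf{y_0}=2$. The claim follows from $\ninf{y_t}\ge|\hat R_t|$.
\end{proof}

\begin{corollary}[\textbf{Optimal number of updates}]\label{cor:theta}
Let $\Ps$ be any compact family of distributions on $\Omega$ with squared Hellinger diameter $D$. Suppose that $\gamma\ge1/2$, $HD\ge2$ and $0<\varepsilon\le1/(8H)$. Let $t^*$ be the least $t$ such that, for every system driven by $\Omega$ and every $R_0\le0$, some causal law guarantees $\ninf{y_t}\le\varepsilon\ninf{y_0}$ along all sequences of models $F_p$ with $p\in\Ps$. Then
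\[
\tfrac1{26}\,HD\ln(1/\varepsilon)\le t^*\le\bigl\lceil148\,HD\ln(1/\varepsilon)\bigr\rceil,
\]
and the upper bound is achieved by an admissible law.
\end{corollary}
\begin{proof}
The possible values of each row form a compact set of squared diameter at most $D$. Theorem~\ref{th:general} therefore gives the guarantee once $t\ge(4+72HD)\ln(H/\varepsilon)$, and this number is at most $148HD\ln(1/\varepsilon)$. Theorem~\ref{th:universal}, applied to a pair attaining the diameter, gives $t^*\ge\frac1{13}HD\ln\frac1{4\varepsilon}$. Since $\varepsilon\le1/16$, the lower bound follows.
\end{proof}

\subsection{Every Nominal Model}
The previous system was chosen to be difficult. For total-variation balls, the information horizon is the correct measure for each nominal model separately. In analogy with the cumulative cost of~\cite{bgn}, we assign to a causal law the cost
\[
J(R_0)\coloneqq\sum_{t\ge0}E_t,\qquad E_t\coloneqq\sup_{F_0,\ldots,F_{t-1}\in\Fs}\err(R_t).
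\]

\begin{theorem}[\textbf{Optimal cumulative error}]\label{th:instance}
Let $\Fs_j=\{p:\frac12\|p-\hat F^j\|_1\le\mu_j\}$, where $\hat F$ is any model and $\mu_j\in[0,1]$. Suppose that some state is absorbing under $\hat F$ for all of its actions, and that these actions have $\mu_j=0$. Suppose also that $\Lambda>0$. Then:
\begin{enumerate}[label=(\alph*)]
\item for every $R_0\le0$, the slicing law has $J(R_0)\le(6+36\Lambda)\err(R_0)$;
\item for some $R_0\le0$ with $\err(R_0)>0$, every causal law has $J(R_0)\ge(1+\Lambda/8)\err(R_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Summing the bound of Theorem~\ref{th:ordered} gives $J(R_0)\le3T\err(R_0)$, and $T\le2+12\Lambda$.

(b) Choose $F\in\Fs$ and a policy $\pi$ with $\ninf{V_{F,\pi}(\gamma\mathbf D)}=\Lambda$, and put $J_0=(1+\Lambda/8)\Lambda$. Let $R_0^j=-\gamma\mathbf D^j$ on the actions of $\pi$, and $R_0^j=-K$ on all other actions. Take $K$ so large that $\pi$ is optimal, under every model, for every reward within $8J_0$ of $R_0$ in the maximum norm. Then $\err(R_0)=\Lambda$. The absorbing state has value zero, so also $\spn(V_F(R_0))=\Lambda$.

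Suppose that some causal law has $J(R_0)<J_0$. Let $(R_t,\Delta_t)$ be its trajectory along the constant sequence $F$. By~\ref{V1},
\[
\sum_{\tau<t}\Delta_\tau=V_F(R_0)-V_F(R_t).
\]
Hence all inputs and all their partial sums have norm at most $2J_0$. Since $E_t\to0$, the partial sums converge to $V_F(R_0)$, and therefore
\begin{equation}\label{eq:spans}
\sum_{t\ge0}\spn(\Delta_t)\ge\Lambda .
\end{equation}

Fix $t$. Let the model $F^+$ have rows $(1-\mu_j)\hat F^j+\mu_jp^+$, where $p^+$ is the point mass at a maximizer of $\Delta_t$. Define $F^-$ in the same way with a minimizer. Both models lie in $\Fs$, so both rewards $R^\pm=R_t+B_{F^\pm}\Delta_t$ can occur at time $t+1$. Both lie within $8J_0$ of $R_0$, so $\pi$ is optimal for them. Since $\mathbf D^j\le4\mu_j$,
\[
(R^+-R^-)^j=\gamma\mu_j\spn(\Delta_t)\ge\tfrac14\gamma\mathbf D^j\spn(\Delta_t).
\]
It follows that
\[
2E_{t+1}\ge\ninf{V_{F,\pi}(R^+)-V_{F,\pi}(R^-)}\ge\tfrac14\Lambda\spn(\Delta_t).
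\]
Summing over $t$, using~\eqref{eq:spans} and adding $E_0=\Lambda$ gives $J(R_0)\ge J_0$, a contradiction.
\end{proof}

\section{Approximate Models and the True Optimal Value}\label{sec:true}
We now suppose that there is a fixed true model $F\in\Fs$, accessible only through products of $F$ with a vector. The set $\Fs$ describes an approximate model and its accuracy. The goal is to compute $V^*=V_F(R_0)$ with few such products.

\subsection{The Optimistic Law}
For $R\le0$, let $V^+(R)$ be the unique solution of the optimistic Bellman equation
\[
V^i=\max_{j\in\U_i}\bigl\{R^j+\gamma\sigma_j(V)\bigr\},\qquad i=1,\ldots,n .
\]
It is computed from $R$ and $\Fs$ alone. It belongs to $\A(R)$, and it is the least element of this set, because the right-hand side is a monotone contraction that does not increase any element of $\A(R)$.

We allow the products to be inexact. Starting from $W_0=0$, let $R_t=R_0+B_FW_t$, and let $\tilde R_t$ be any vector with $\|\tilde R_t-R_t\|_\infty\le\eta$. The \emph{optimistic law} is
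\[
Q_t=\min\{\tilde R_t,0\},\qquad\Delta_t=V^+(Q_t),\qquad W_{t+1}=W_t+\Delta_t .
\]
For $\eta=0$ this is the admissible static feedback $\Delta_t=V^+(R_t)$.

\begin{theorem}[\textbf{Convergence to the true optimal value}]\label{th:true}
Let $\Fs$ be any uncertainty set, let $F\in\Fs$ and $R_0\le0$, and put $T=\lceil1+12\Lambda_F\rceil$. The optimistic law satisfies
\[
\ninf{W_t-V^*}\le2^{-\lfloor t/T\rfloor}\ninf{V^*}+H\eta,\qquad\forall t\in\N .
\]
\end{theorem}
\begin{proof}
We use only two properties of the input:
\begin{equation}\label{eq:props}
Q_t+B_F\Delta_t\le0,\qquad\Delta_t\le\Delta\quad\text{for all }\Delta\in\A(Q_t).
\end{equation}
The first gives $R_{t+1}\le R_t-Q_t=\max\{R_t-\tilde R_t,R_t\}$. By induction $R_t\le\eta$ for all $t$, and~\ref{V1} yields $V^*-W_t=V_F(R_t)\le H\eta$.

For the other direction, suppose that $W_{t_0}\le V^*+H\eta+M$ with $M>0$. Set
\[
\delta=\frac{2M}{T+1},\qquad U=V_F(R_0+3\delta\gamma\mathbf D+\eta),\qquad x_t=\frac{W_t-U}\delta .
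\]
Monotonicity and subadditivity give
\[
V^*+H\eta\le U\le V^*+H\eta+3\delta\Lambda_F .
\]
In particular $x_{t_0}\le(T+1)/2$. By~\ref{V2} and $Q_t\le R_t+\eta$, we have $Q_t+3\delta\gamma\mathbf D\le\delta B_Fx_t$, that is,
\begin{equation}\label{eq:sub}
x_t^i\le-Q_t^j/\delta+\gamma\bigl(F^jx_t-3\mathbf D^j\bigr),\qquad\forall j\in\U_i .
\end{equation}

Assume that $x_t\le\lambda+1$ for some $\lambda\ge0$, and put $z=(x_t-\lambda)_+$. Lemma~\ref{lem:change} gives $F^jx_t-3\mathbf D^j\le\lambda+\sqrt{qz^2}$ for all $q\in\Fs_j$. By~\eqref{eq:sub} and Lemma~\ref{lem:slice}, $-\delta z^2/2\in\A(Q_t)$. The second property in~\eqref{eq:props} then gives
\[
x_{t+1}\le x_t-z^2/2\le\lambda+\tfrac12 .
\]
Applying this $T$ times, we obtain $x_{t_0+T}\le1/2$. Hence
\[
W_{t_0+T}\le V^*+H\eta+\delta\bigl(\tfrac12+3\Lambda_F\bigr)\le V^*+H\eta+M/2 .
\]
At $t_0=0$ the hypothesis holds for every $M>\ninf{V^*}$. Since $0\in\A(Q_t)$, the sequence $W_t$ is nonincreasing, and the claim follows by iteration.
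\end{proof}
\noindent For $\eta=0$, the greedy policy of $R_t$ loses at most $H\ninf{y_t}\le H\ninf{W_t-V^*}$ in the true MDP, by~\ref{V1} and~\eqref{eq:output}. In this case the accuracy of the approximate model need not be known in advance.

\begin{corollary}[\textbf{Approximate models of unknown accuracy}]\label{cor:adaptive}
Let $F$ and $\hat F$ be any two models, and let $D=\max_jd(F^j,\hat F^j)^2$. Given $\hat F$ and $R_0\le0$, but not $D$, one can generate iterates that satisfy $\ninf{W-V^*}\le\varepsilon\ninf{V^*}$, for every $\varepsilon\in(0,1/2]$, after
\[
O\bigl((1+HD)\log(1/\varepsilon)+\log H\bigr)
\]
exact multiplications of $F$ by a vector.
\end{corollary}
\begin{proof}
Run the optimistic law with the Hellinger balls of squared radius $r$ around the rows of $\hat F$, starting from $r=1/H$. If a proposed update $R_t+B_F\Delta_t$ has a positive entry, discard it and double $r$. No update is discarded once $r\ge D$. Since $D\le2$, at most $\lceil\log_2(2H)\rceil$ updates are discarded, and $r$ never exceeds $r^*=\max\{1/H,2D\}$.

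Let $\Fs$ consist of the balls of squared radius $r^*$. It contains $F$ and all the trial sets, and $\Lambda_F\le4Hr^*$. The optimistic value is nondecreasing in the uncertainty set, so every accepted input satisfies~\eqref{eq:props} for $\Fs$. The proof of Theorem~\ref{th:true} therefore applies to the accepted updates, with $\eta=0$ and $T=O(1+HD)$.
\end{proof}

\subsection{Example}
Consider a controlled diffusion on a circle, with noise intensity $\varsigma$ and discount time $T_0$. Its drift $b$ depends on the state and on one of finitely many controls, and each drift value is known only within $\pm\beta$. The usual Markov chain approximation with time step $\tau$ has $\gamma=e^{-\tau/T_0}$ and moves to the two neighboring grid points with probabilities
\[
\tfrac12\bigl(1\pm b\sqrt\tau/\varsigma\bigr).
\]
This is an interval uncertainty set. If $\tau$ is small enough that all these probabilities are at least $1/4$, then $\mathbf D^j\le2\beta^2\tau/\varsigma^2$. Since $\gamma H\le T_0/\tau$,
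\[
\Lambda\le2\beta^2T_0/\varsigma^2 .
\]
The halving times in Theorems~\ref{th:ordered} and~\ref{th:true} thus stay bounded as the discretization is refined. By contrast, $H$ grows like $1/\tau$, and $H$ times the $\ell_1$ model error grows like $1/\sqrt\tau$.

For $T_0=\beta=\varsigma=1$ and $\tau=10^{-6}$, our bounds halve every $25$ updates. The bound $\gamma^t$ for the full-output feedback halves about every $6.9\times10^5$ updates. The worst-case maximum-norm contraction bound for operator splitting is about $10^3$, so it gives no guarantee.

\end{document}
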